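# Voltage Band of Guaranteed Convergence and Hidden Oscillations of a DC-DC Buck Converter With ZIP Load Under Energy Shaping Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy shaping controller (ESC) of He et al. regulates a buck converter with a power line and a ZIP load, of resistance $R$ and constant power $P$, whenever $RP<v_\star^2$. Its guarantee covers voltage deviations below $v_\star-RP/v_\star$, although simulated trajectories also converge from farther away. This paper asks how far the guarantee extends and what lies beyond it, for the averaged model with known parameters and unconstrained duty ratio. Firstly, by weighting the energy with an exponential of the integrator state, every trajectory confined to $|v-v_\star|\le\sqrt{v_\star^2-RP}$ is shown to converge, for all gains and circuit parameters, and the estimated domain of attraction is enlarged. Secondly, among such parameter-independent bands, this one is exactly the widest if the line inductor may saturate, and is within a factor $2/\sqrt3$ of the widest for linear lines. Lastly, for $RP/v_\star^2$ sufficiently close to one, a suitable capacitor and linear line, and all sufficiently large gains, the stable equilibrium coexists with a stable limit cycle. For another capacitor and line, it coexists with an attracting set of positive topological entropy.

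**Index Terms.** DC-DC buck converter, ZIP load, energy shaping, domain of attraction, hidden attractor.

## I. Introduction

### A. Literature review

A ZIP load combines a resistance, a constant current and a constant power in parallel. The last component makes the load current rise when the voltage falls, so a regulated bus can collapse after a large disturbance.

Passivity-based analysis handles this by keeping the voltage above the floor $RP/v_\star$, where the load is passive relative to the set point. In [2], this floor gives an ellipsoidal estimate of the domain of attraction for circuits with constant sources. Related local results for controlled microgrids are in [3], [4]. In [1], an ESC with integral action is designed for a buck converter with a power line, and the corresponding ellipsoid is derived. Its radius shrinks linearly with the margin $1-RP/v_\star^2$. Larger domains are obtained in [5], [6] by changing the controller.

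Case 5 of [1] reports that all the simulated trajectories converge, including some that start outside the ellipsoid. This suggests that the floor is not the true obstacle, and leaves open whether anything besides convergence and collapse can occur. Oscillations and chaos are well known in switched converter models [7], and bifurcations under sliding mode control with constant power loads are studied in [8]. The loop of [1], however, is smooth, and its only nonlinear element is passive near the set point. I am not aware of earlier answers for this loop.

### B. Contribution

The controller of [1] is left unchanged. The contributions are the following.

1. A weighted storage function proves convergence in a family of voltage bands, independently of the gains and circuit parameters. The condition of [1] is a limiting member of the family. The symmetric member has half-width $\sqrt{v_\star^2-RP}$.
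2. Periodic solutions show that this half-width cannot be increased if saturating line inductors are admitted. For linear lines, it cannot be increased by 15.5% or more.
3. For loads close enough to the limit $RP=v_\star^2$, suitable circuits and large gains, the loop has a stable limit cycle or a chaotic attracting set, although the stability hypotheses of [1] hold. These sets are hidden in the sense of [9]: no trajectory starting near the equilibrium approaches them.

Several tools are borrowed. The branch inequality in Proposition 1 is a storage-function form of the Zames–Falb inequality [10]. The weight is suggested by a first integral familiar from canard theory [11]. The scaling in Section IV is that of a singular Hopf bifurcation, near which complicated dynamics are known in other systems [12]. The chaos proof uses a separatrix map and covering relations [13].

Section II gives the model. Section III treats the voltage band, and Section IV the hidden oscillations. Section V lists numerical values, and Section VI concludes.

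## II. System Model and Problem Formulation

### A. System model

The nominal model and the ESC of [1] are

$$L_1\dot i_1=-ri_1+\mu E-v,\qquad C\dot v=i_1-\frac vR-\frac Pv-i_0-i_2,\qquad L_2\dot i_2=v-R_2i_2,\tag{1}$$

$$\dot x_c=-\alpha(v-v_\star),\qquad \mu=\mu^\star+\frac{\alpha rk}{E}\big[x_c-\alpha L_1(i_1-i_1^\star)\big].\tag{2}$$

Here $v>0$, the load current $i_0$ is nonnegative, the other parameters are positive, and stars denote equilibrium values. Put

$$L_c=\frac1{\alpha^2k},\qquad c_0=\frac1{L_1+L_c},\qquad c_1=\frac1{L_1}-c_0,\qquad a=\frac r{L_1}+\frac r{L_c}.$$

Every positive triple $(c_0,c_1,a)$ arises in this way. Define $y=v-v_\star$, $\xi=-x_c/\alpha$, $\phi=L_2(i_2-i_2^\star)$, and define $w$ by $i_1-i_1^\star=-c_0\xi-c_1w$. Substitution gives $E(\mu-\mu^\star)=-rc_0(\xi-w)$ and

$$\begin{aligned}C\dot y&=-f(y)-c_0\xi-c_1w-\Phi(\phi),\\ \dot\xi&=y,\qquad \dot w=y-aw,\qquad \dot\phi=y-R_2\Phi(\phi),\end{aligned}\tag{3}$$

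where

$$f(y)=\frac yR\Big(1-\frac{RP}{v_\star(v_\star+y)}\Big),\qquad \Phi(\phi)=\frac{\phi}{L_2}.$$

The origin is the only equilibrium. The storage function of [1] and its estimated domain become

$$H_d=\tfrac12\big(Cy^2+c_0\xi^2+c_1w^2+\phi^2/L_2\big),\qquad H_d<\tfrac C2\big(v_\star-RP/v_\star\big)^2.\tag{4}$$

Section III also admits a *nonlinear line*. This means that the flux-to-current map $\Phi$ is any increasing $C^1$ bijection of $\mathbb R$ with $\Phi(0)=0$. Odd powers, which model core saturation, are examples.

### B. Problem formulation

**Assumption 1.** The load satisfies $0<p<1$, where $p:=RP/v_\star^2$. The parameters are known and, as in the analysis of [1], $\mu$ is not clipped.

Fix the load and $v_\star$. Call a half-width $A$ *safe* if, for all circuit parameters and gains, every solution with $|y(t)|\le A$ for $t\ge0$ converges to the origin. Let $A_{\rm lin}$ and $A_{\rm nl}$ be the suprema of the safe half-widths for linear and nonlinear lines. The result of [1] gives $A_{\rm lin}\ge v_\star(1-p)$.

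The aims are to estimate these two numbers sharply and to decide whether (3) can have an attractor other than the origin.

## III. Voltage Band and Domain of Attraction

### A. A weighted storage function

For $\lambda>0$, let $\theta=2\lambda/(RCv_\star)$. For an increasing $C^1$ bijection $\Psi$ with $\Psi(0)=0$, define

$$S_\Psi(s)=\int_0^se^{-\theta(s-u)}\Psi(u)\,du\ \ge 0 .$$

When $\Psi$ is the identity, this is $S(s)=(\theta s-1+e^{-\theta s})/\theta^2$. Set

$$V_\lambda=e^{\theta\xi}\big[B+c_0S(\xi)\big],\qquad B=\tfrac C2y^2+c_1S(w)+S_\Phi(\phi).\tag{5}$$

**Proposition 1.** *Consider (3) under Assumption 1, with a linear or nonlinear line.*

*(i) Let $0<v_1<v_\star<v_2$ satisfy*

$$RP\,(v_1+v_2-v_\star)\le v_\star v_1v_2.\tag{6}$$

*Then every solution with $v(t)\in[v_1,v_2]$ for all $t\ge0$ converges to the origin. In particular, $\sqrt{v_\star^2-RP}$ is safe.*

*(ii) For $0<\lambda\le1$, let $\rho_\lambda$ be the positive root of $\lambda\rho^2+(1-\lambda)v_\star\rho=v_\star^2-RP$. Then*

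$$\Omega_\lambda=\Big\{V_\lambda<\frac{c_0}{\theta^2}\Big(1-e^{-\theta^2C\rho_\lambda^2/(2c_0)}\Big)\Big\}$$

*is forward invariant and lies in the domain of attraction. For a linear line, $\bigcup_\lambda\Omega_\lambda$ contains the ellipsoid (4).*

*Proof:* We have $\theta S_\Psi+S_\Psi'=\Psi$. Integration by parts gives

$$S_\Psi'(s)=\int_0^se^{-\theta(s-u)}\Psi'(u)\,du,$$

which has the sign of $s$. If $\dot s=y-\varrho\Psi(s)$ for a constant $\varrho\ge0$, then

$$\frac d{dt}\big(e^{\theta\xi}S_\Psi(s)\big)=e^{\theta\xi}\big(y\Psi(s)-\varrho\Psi(s)S_\Psi'(s)\big).$$

Apply this to $s=\xi,w,\phi$ and add the derivative of $e^{\theta\xi}Cy^2/2$. The cross terms cancel, leaving

$$\dot V_\lambda=-e^{\theta\xi}\Big[\frac{v(v_\star-\lambda y)-RP}{Rv_\star v}\,y^2+c_1a\,wS'(w)+R_2\Phi(\phi)S_\Phi'(\phi)\Big].\tag{7}$$

(i) Choose $\lambda=(v_\star-RP/v_2)/(v_2-v_\star)>0$. The function $v(v_\star-\lambda y)-RP$ is concave in $v$ and vanishes at $v_2$. Its nonnegativity at $v_1$ is equivalent to (6). Hence $\dot V_\lambda\le0$ along the solution.

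Since $y$ is bounded, so are $w$ and $\phi$. Integrating the first equation of (3) over $[t,t+1]$ bounds $\int_t^{t+1}\xi$. As $\dot\xi=y$ is bounded, $\xi$ is bounded too.

By LaSalle's principle, $w=\phi=0$ on the limit set. Invariance then gives $y=0$ and $\xi=0$. For $v_{1,2}=v_\star\mp A$, condition (6) reads $A^2\le v_\star^2-RP$.

(ii) By (5) and the inequality $1-u\le e^{-u}$,

$$1-\frac{\theta^2V_\lambda}{c_0}=e^{\theta\xi}\Big(1-\theta\xi-\frac{\theta^2B}{c_0}\Big)\le e^{-\theta^2B/c_0}.$$

Thus $B<C\rho_\lambda^2/2$ in $\Omega_\lambda$, and so $|y|<\rho_\lambda<v_\star$. In this range,

$$v(v_\star-\lambda y)-RP=v_\star^2-RP+(1-\lambda)v_\star y-\lambda y^2\ge0 .$$

So $\Omega_\lambda$ is forward invariant, and the argument of (i) gives convergence.

Finally, let the line be linear and let $\lambda\to0$. Then $V_\lambda\to H_d$ pointwise, and the level defining $\Omega_\lambda$ tends to the level in (4). Every point of (4) therefore belongs to some $\Omega_\lambda$. ∎

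**Remark 1.** Letting $v_2\to\infty$ in (6) recovers the floor $RP/v_\star$. For a linear line, $V_1$ is independent of $P$ and agrees with $H_d$ to second order. Hence, as $P\uparrow v_\star^2/R$ with the other parameters fixed, $\Omega_1$ is asymptotically an ellipsoid whose axes are $(1-p)^{-1/2}$ times those of (4).

### B. Sharpness of the band

The load draws equal currents at the two voltages $v_\star\pm\sqrt{v_\star^2-RP}$. A square wave between them therefore exchanges no net incremental energy with the load. The next proof approximates this waveform.

**Proposition 2.** *Under Assumption 1, let $\chi=(\sqrt{1+8p}-1)/2$. Then*

$$A_{\rm nl}=\sqrt{v_\star^2-RP}\ \le\ A_{\rm lin}\ \le\ v_\star\sqrt{1-\chi^2}\ <\ \frac2{\sqrt3}\sqrt{v_\star^2-RP}.\tag{8}$$

*Proof:* The lower bounds follow from Proposition 1. For the upper bounds, we construct periodic solutions.

Fix $C$, an integer $n\ge0$ and a small $q>0$. Put $\omega=1/(RCq)$ and choose

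$$c_0=c_1=q^2C\omega^2,\quad a=\omega,\quad R_2=\frac{q^2}{C\omega},\quad \Phi(\phi)=C\omega v_\star\Big(\frac{\omega\phi}{v_\star}\Big)^{2n+1}.$$

The line is linear when $n=0$. Measure time in units $1/\omega$, and $\xi,w,\phi$ in units $v_\star/\omega$. With $\eta=y/v_\star$, $j=q^2\xi$ and $\hat f(\eta)=\eta(1-p/(1+\eta))$, system (3) becomes

$$\eta'=-q\hat f(\eta)-\phi^{2n+1}-j-q^2w,\quad \phi'=\eta-q^2\phi^{2n+1},\quad j'=q^2\eta,\quad w'=\eta-w.$$

Start at $\phi=0$, $\eta=\beta\in(0,1)$, with $j$ small, and follow the solution until it returns to $\{\phi=0,\eta>0\}$. Let $\Delta$ denote increments over this loop. The function

$$H=\frac{\eta^2}{2}+\frac{\phi^{2n+2}}{2n+2}+j\phi$$

satisfies $H'=-q\eta\hat f(\eta)+O(q^2)$. Also $\Delta j=q^4\int\phi^{2n+1}dt$, because $\Delta\phi=0$. The solution is therefore periodic when

$$G_1:=-\Delta H/q=0,\qquad G_2:=\int\phi^{2n+1}dt=0,\qquad G_3:=\Delta w=0.$$

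These functions of $(\beta,j,w,q)$ extend smoothly to $q=0$. At $q=0$ the $(\eta,\phi)$ orbit is closed, with some period $T_0$. There $G_2=-jT_0$, the function $G_3$ is affine in $w$ with slope $e^{-T_0}-1$, and $G_1=\oint\hat f(\eta)\,d\phi$ does not depend on $w$. For $q=j=0$,

$$G_1=4\beta\phi_{\max}\int_0^1s(u)\Big(1-\frac p{1-\beta^2s(u)^2}\Big)du,\qquad s(u)=\sqrt{1-u^{2n+2}}.\tag{9}$$

The integral is positive for $\beta^2\le1-p$, has negative derivative in $\beta$, and tends to $-\infty$ as $\beta\to1$. It thus has one zero $\beta_n$, which is simple.

The Jacobian of $(G_1,G_2,G_3)$ in $(\beta,j,w)$ is nonsingular at the corresponding zero. The implicit function theorem gives periodic solutions for small $q>0$, with $\max|\eta|\to\beta_n$ as $q\to0$. Hence no half-width above $\beta_nv_\star$ is safe.

As $n\to\infty$, $s(u)\to1$ for $u<1$, so $\beta_n\to\sqrt{1-p}$. This determines $A_{\rm nl}$.

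For $n=0$, put $\chi=\sqrt{1-\beta^2}$. The integral in (9) equals $\frac\pi4\big(1-\frac{2p}{\chi(1+\chi)}\big)$, so its zero satisfies $\chi(1+\chi)=2p$. Finally,

$$\frac{1-\chi^2}{1-p}=\frac{2(1+\chi)}{2+\chi}<\frac43 .\qquad ∎$$

## IV. Hidden Oscillations Outside the Band

Proposition 2 does not claim that its periodic solutions attract other trajectories. Attracting oscillations are now constructed, with a linear line, in three steps.

1. The loop is scaled to a perturbation of an integrable oscillator, and the drift of its first integral is computed.
2. The return map is estimated near the outer boundary of the family of closed orbits.
3. A stable fixed point and a trapped horseshoe are found, and both are carried over to large finite gains.

### A. Scaled model and drift of the first integral

For parameters $\varepsilon,\gamma>0$, choose

$$p=1-\gamma\varepsilon^2,\qquad C=\frac{\varepsilon^2L_1}{R^2},\qquad L_2=\frac{2L_1}\varepsilon,\qquad R_2=\frac{2R}{\varepsilon^2}.\tag{10}$$

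Let $\omega=(L_1C)^{-1/2}$ and measure time in units $1/\omega$. Write $y=\varepsilon v_\star x$ and $(\xi,\phi,w)=(\varepsilon v_\star/\omega)(X,z,\zeta)$. Then (3) is exactly

$$X'=x,\quad x'=-X-x^2+\varepsilon g+\delta(X-\zeta),\quad z'=x-z,\quad\zeta'=x-b\zeta,\tag{11}$$

where

$$g=\frac{x^3-\gamma x}{1+\varepsilon x}-\frac z2,\qquad \delta=\frac{L_c}{L_1+L_c},\qquad b=\frac a\omega .$$

As $\alpha^2k\to\infty$, we have $\delta\to0$ and $b\to\infty$. Until the last step of the proof of Proposition 5, set $\delta=0$ and omit $\zeta$. Then

$$h:=e^{2X}\big(\tfrac12-X-x^2\big)\qquad\text{satisfies}\qquad h'=-2\varepsilon e^{2X}xg.\tag{12}$$

For $\varepsilon=0$, each level $h\in(0,\frac12)$ is a closed orbit $(\bar X,\bar x)$, with period denoted by $2\tau(h)$. Put $t=0$ at the maximum of $\bar X$. Then $\bar X$ is even, $\bar x$ is odd, and $\bar x<0$ on $(0,\tau)$.

Let $\bar z$ be the periodic solution of $\bar z'=\bar x-\bar z$, and put $z_h=\bar z(\pm\tau)$. Define

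$$I_j(h)=\int_{-\tau}^\tau e^{2\bar X}\bar x^j\,dt,\qquad J(h)=\int_{-\tau}^\tau e^{2\bar X}\bar x\bar z\,dt,\qquad\Gamma=\frac{I_4-J/2}{I_2}.$$

To first order in $\varepsilon$, one loop changes $h$ into

$$F(h)=h+2\varepsilon I_2(h)\big(\gamma-\Gamma(h)\big).\tag{13}$$

**Proposition 3.** *As $h\to0$,*

$$\tau=\sqrt{2\ln(1/h)}+o(1),\qquad I_2\to I:=\frac{e\sqrt{2\pi}}4,\qquad\Gamma=\frac14+\big(\sqrt e+o(1)\big)\tau e^{-\tau}.\tag{14}$$

*For small $h$, moreover,*

$$|\bar x|\le|t|/2,\qquad e^{2\bar X}\le e^{1-t^2/3}\qquad(|t|\le\tau),\tag{15}$$

$$(\bar X,\bar x)=\big(\tfrac12-\tfrac{t^2}4,\,-\tfrac t2\big)+O\big(\tau^2e^{-\tau^2/3}\big)\qquad(|t|\le\tau/2).\tag{16}$$

*Proof:* Let $m=he^{-2\bar X}$ and $\ell=\ln m$. Then $\bar x'=m-\frac12$, which gives $|\bar x|\le|t|/2$ and $\int_0^\tau m\,dt=\tau/2$.

Also $\ell''=1-2e^\ell$, and $\ell$ increases on $[0,\tau]$. With $N=-\ell(0)=\ln(1/h)+1+o(1)$,

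$$\ell'^2=2(\ell+N)-4(e^\ell-e^{-N}).$$

Put $\kappa^2=1-2/N$. For $\ell\le0$, convexity gives $e^\ell-e^{-N}\le(\ell+N)/N$. The derivative of $\sqrt{2(\ell+N)}$ then lies in $[\kappa,1]$. Hence the time $t_1$ at which $\ell=0$ equals $\sqrt{2N}+o(1)$. On $[0,t_1]$ we also have $\ell'\ge\kappa^2t$, so

$$\ell+N\ge\kappa^2t^2/2,\qquad m\le e^{-\kappa^2(t_1^2-t^2)/2}.\tag{17}$$

The maximum $\ell_1=\ell(\tau)$ satisfies $e^{\ell_1}\sim N/2$. For $\ell\ge0$,

$$\ell'^2=4(e^{\ell_1}-e^\ell)-2(\ell_1-\ell)\ge2(e^{\ell_1}-e^\ell).$$

Therefore

$$\tau-t_1\le e^{-\ell_1/2}\int_0^{\ell_1}(2-2e^{-u})^{-1/2}du=o(1),$$

which proves the formula for $\tau$.

Since $e^{2\bar X}=e^{2\bar X(0)}e^{-(\ell+N)}$ and $\bar X(0)<\frac12$, the first bound in (17) and the monotonicity of $\ell$ give (15). The second bound gives $m\le e^{-\tau^2/3}$ for $|t|\le\tau/2$. Then (16) follows from $\bar x'=m-\frac12$ and $\bar X=\frac12-\bar x^2-m$.

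By (15) and (16), the following integrals equal their Gaussian limits up to $O(e^{-\tau^2/20})$:

$$I_2\simeq I,\qquad I_4\simeq\tfrac34I,\qquad\int_{-\tau}^\tau e^{2\bar X}\bar x\,e^{-t}dt\simeq2\sqrt e\,I.$$

It remains to evaluate $J$. Integration by parts gives

$$\bar z(t)=\bar x+\frac12-e^{-t}\int_{-\infty}^0e^sm\,ds-e^{-t}\int_0^te^sm\,ds .$$

The constant $\frac12$ contributes nothing to $J$, by oddness. The last term contributes $O(e^{-\tau^2/20})$: use the bound on $m$ for $|t|\le\tau/2$, and (15) elsewhere.

By (17), $\int_0^{t_1}m\,e^{t_1-t}dt=O(1/\tau)$. Since $\tau-t_1\to0$ and $\int_0^\tau m\,dt=\tau/2$, evenness and periodicity of $m$ give

$$\int_{-\infty}^0e^sm\,ds=\frac{2e^{-\tau}}{1-e^{-2\tau}}\int_0^\tau m(t)\cosh(\tau-t)\,dt\sim\tau e^{-\tau}.$$

Thus $J=I\big(1-(2\sqrt e+o(1))\tau e^{-\tau}\big)$, and (14) follows. ∎

### B. Return map near the boundary

Use $(h,z)$ as coordinates on the section $\Sigma=\{x=0,\ X<-1\}$. Set

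$$T=\sqrt{2\ln(1/\varepsilon)},\qquad h_-=\varepsilon e^{-5T/4},\qquad h_+=\varepsilon e^{-T/2},$$

$$\mathcal B=\{h_-\le h\le h_+,\ |z-z_h|\le e^{-T/2}\}.$$

Write $h=\varepsilon e^{-\sigma T}$. By (14), $\tau(h)=T+\sigma+o(1)$, uniformly for bounded $\sigma$. Every positive power of $\varepsilon$ is $o(e^{-KT})$ for each constant $K$.

**Proposition 4.** *Let $\delta=0$, $|\gamma|\le1$, $(h,z)\in\mathcal B$ and $2h_-\le F(h)\le h_+$. For small $\varepsilon$, the solution returns transversally to $\Sigma$, with $|x|\le T$ and $|X|\le T^2$ on the way. Uniformly, its first return $\Pi(h,z)=(\tilde h,\tilde z)$ satisfies*

$$\tilde h=F(h)+O(\varepsilon e^{-3T/2}),\qquad\tilde z=z_{\tilde h}+O(Te^{-T}).\tag{18}$$

*Proof:* As long as $|x|\le T$, we have $|z|\le T$ and $g=O(T^3)$. Start at time $-\tau$, where $\tau=\tau(h)$. Let $d$ be the distance from $(X,x)$ to the unperturbed solution at level $h$. Then

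$$dd'=-(x+\bar x)(x-\bar x)^2+\varepsilon g\,(x-\bar x).\tag{19}$$

While $d\le\sqrt\varepsilon$, (15) gives $d'\le\max(t,0)\,d+O(\varepsilon T^3)$. Hence, on $[-\tau,\tau/2]$,

$$d=O(\varepsilon T^4e^{\tau^2/8})\le\varepsilon^{2/3},\qquad z-\bar z=\big(z(-\tau)-z_h\big)e^{-t-\tau}+O(\varepsilon^{2/3}).$$

Insert these estimates into (12). By (15), the initial error in $z$ contributes $O(\varepsilon e^{-T/2-\tau})$. The other errors, including the omitted interval $[\tau/2,\tau]$ in (13), are $O(\varepsilon^{8/7})$. So at time $\tau/2$ the value of $h$ is $F(h)+O(\varepsilon e^{-3T/2})$.

At that time $x<0$ and $X=\frac12-\tau^2/16+o(1)$, by (16). While $-T\le x<0$, the variable $X$ decreases and $dh/dX=-2\varepsilon e^{2X}g$. The further change of $h$ is therefore

$$O(\varepsilon T^3e^{-\tau^2/8})=O(\varepsilon^{8/7}).$$

In particular, $h$ stays above $h_-$. By (12), this forces $X\ge-T^2/3$ and $x^2\le\frac12-X<T^2$, so the bound on $x$ persists.

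If $x$ stayed negative forever, $X$ would tend to some $X_\infty<-1$. Then $x\to0$, $z\to0$ and $x'\to-X_\infty>0$, a contradiction. So the solution reaches $\Sigma$ at a time $t_r>\tau/2$, with $x'=-X-\varepsilon z/2>0$. This proves the first estimate in (18).

There is no earlier return. On $(-\tau,-\tau/2]$ we have $X<-1$, where $x$ can cross zero only upwards. On $[-\tau/2,\tau/2]$, (16) shows that $x$ vanishes only when $X$ is near $\frac12$.

Now compare backwards from $t_r$ with the unperturbed solution at level $\tilde h$, over the time $\tau(\tilde h)\le3\tau/2$. On this half of that orbit, $\bar x\le0$. In reversed time, (19) gives $d'\le d^2+O(\varepsilon T^3)$, so $d=O(\varepsilon T^4)$. The equation for $z$ then yields

$$\tilde z-z_{\tilde h}=O(Te^{-\tau(\tilde h)})+O(\varepsilon T^4),$$

which is the second estimate in (18). ∎

### C. Stable and chaotic oscillations

**Proposition 5.** *There is $p_0<1$ with the following property. Let $p_0<p<1$, and let $L_1,r>0$ be arbitrary. For each statement below, there are a capacitance $C$ and a linear line $(L_2,R_2)$ such that the statement holds for (1), (2) whenever $\alpha^2k$ is sufficiently large.*

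*(a) There is a nonconstant, orbitally asymptotically stable periodic solution. On it, $|v-v_\star|\le K\sqrt{v_\star^2-RP}$ for an absolute constant $K$.*

*(b) There is a compact attracting set that excludes the equilibrium, contains infinitely many periodic orbits, and has positive topological entropy.*

*On these sets, $v/v_\star$, $i_1/i_1^\star$ and $\mu/\mu^\star$ tend uniformly to $1$ as $p\to1$.*

*Proof:*

*Step 1: a stable fixed point.* By (14), $\Gamma(0^+)=\frac14$ and $\Gamma(h)>\frac14$ for small $h$. The mean value theorem gives a small $h_0$ with $\Gamma(h_0)>\frac14$ and $\Gamma'(h_0)>0$. Fix $\gamma=\Gamma(h_0)$, and put $u=z-z_h$.

Near $(h,u)=(h_0,0)$, the return map is smooth and has the form

$$\tilde h=h+\varepsilon M(h,u,\varepsilon),\qquad\tilde u=e^{-2\tau(h)}u+O(\varepsilon),$$

with $M(h,0,0)=2I_2(h)(\gamma-\Gamma(h))$. The implicit function theorem, applied to $M=0$ and $\tilde u=u$, gives a fixed point for small $\varepsilon$. Its multipliers are

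$$1-2\varepsilon I_2(h_0)\Gamma'(h_0)+O(\varepsilon^2)\qquad\text{and}\qquad e^{-2\tau(h_0)}+O(\varepsilon).$$

Both lie in $(0,1)$.

*Step 2: a trapping box.* For (b), choose instead

$$\gamma=\max_{h_-\le h\le h_+}\Big[\Gamma(h)-\frac{h-2h_-}{2\varepsilon I_2(h)}\Big],$$

and let $h_c$ be a maximizer. Then $F\ge2h_-$ on $[h_-,h_+]$, with equality at $h_c$.

Put $D=2I\sqrt e\,\varepsilon Te^{-T}$, so that $h_-\ll D\ll h_+$. By (14),

$$\frac{2\varepsilon I(\gamma-\frac14)}D=\max_h\Big[e^{-\sigma}+o(1)-(1+o(1))\frac hD\Big].$$

For $h\ge D$ the bracket is negative. For $h\le D$ we have $\sigma\ge1-o(1)$, so the bracket is at most $e^{-1}+o(1)$. This value is attained asymptotically at $\sigma=1$. Consequently $\gamma\to\frac14$, $h_c=o(D)$ and $\sigma(h_c)\to1$. Uniformly on $[h_-,h_+]$,

$$F(h)=h+D\big(e^{-1}-e^{-\sigma}+o(1)\big).\tag{20}$$

For $h\le h_+/2$, (20) gives $F\le h_+/2+D$. For $h\ge h_+/2$, we have $\sigma\to\frac12$, so $F\le h-D/5$. Thus

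$$2h_-\le F\le h_+-D/5 .$$

The errors in (18) are $o(h_-)$ and $o(e^{-T/2})$, respectively. Hence $\Pi$ maps $\mathcal B$ into its interior.

*Step 3: covering relations.* Note that $4h_-<h_c<D/20$ and $e^{-1}-e^{-5/4}>1/20$. By (18), (20) and $F(h_c)=2h_-$, the following hold throughout $\mathcal B$:

$$h=4h_-\Rightarrow\tilde h>\tfrac D{20},\qquad h=h_c\Rightarrow\tilde h<4h_-,\qquad h=\tfrac D{20}\Rightarrow\tilde h>h_c.\tag{21}$$

Put $K_0=[4h_-,h_c]$ and $K_1=[h_c,D/20]$. Then $K_0$ is stretched across both intervals, and $K_1$ is stretched across $K_0$.

*Step 4: finite gains.* Fix $\varepsilon$, restore $\zeta$ with $|\zeta(0)|\le1$, and let $\delta\to0$, $b\to\infty$. We have

$$\zeta(t)=e^{-bt}\zeta(0)+\int_0^te^{-b(t-s)}x(s)\,ds,$$

and the same formula holds for derivatives with respect to the initial state. These bound $\zeta$ and its variations in terms of $x$ and its variations, uniformly in $b$. By Gronwall's inequality, $(X,x,z)$ and their variations converge on bounded time intervals to those for $\delta=0$.

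The return times are bounded away from zero, so $\zeta$, $\zeta'$ and the variations of $\zeta$ tend to zero at the return. Thus the full return map $\hat\Pi$ converges in $C^1$ to $(\Pi,0)$ on the compact sets considered. The attracting fixed point of Step 1 persists, which proves the existence claim in (a).

The strict inclusion of Step 2 and the inequalities (21) also persist. They hold on $\hat{\mathcal B}=[h_-,h_+]\times Q$, where

$$Q=\{(z-z_h,\zeta):\ |z-z_h|\le e^{-T/2},\ |\zeta|\le1\}.$$

The orbits through $\bigcap_n\hat\Pi^n(\hat{\mathcal B})$ form a compact attracting set. They all cross $\Sigma$, so this set excludes the equilibrium.

Take any cyclic binary word $s_1\dots s_l$ without two consecutive ones. Consider the equations $\hat\Pi(u_i)=u_{i+1}$, with indices modulo $l$ and $u_i\in K_{s_i}\times Q$. By (21), the $h$-component of $\hat\Pi(u_i)-u_{i+1}$ has opposite signs on the two $h$-faces for $u_i$. Each of its other components has opposite signs on the corresponding faces for $u_{i+1}$, because $\hat\Pi$ maps into the interior. The Poincaré–Miranda theorem gives a solution, which is a periodic orbit with this itinerary.

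Let $\Lambda$ be the compact set of points whose two-sided orbits stay in $(K_0\cup K_1)\times Q$. By (21), no point of $\Lambda$ has $h=h_c$, so the itinerary map is continuous. Its image is closed and contains all the periodic words above. Hence it contains every sequence without two consecutive ones. The entropy of $\hat\Pi$ on $\Lambda$ is therefore at least $\ln\frac{1+\sqrt5}2$. The return times are bounded, so the flow has positive entropy too. This proves (b).

*Step 5: physical parameters.* In both constructions, $\gamma$ is continuous in $\varepsilon$ and has a positive limit. Thus $p=1-\gamma\varepsilon^2$ takes every value in some interval $(p_0,1)$, and (10) specifies $C$, $L_2$ and $R_2$.

We have $|y|=O(\varepsilon v_\star)$ in (a), which gives the constant $K$, and $|y|=O(\varepsilon Tv_\star)$ in (b). In both cases, $i_1-i_1^\star$ and $c_0(\xi-w)$ are $O(\varepsilon^2T^2v_\star/R)$. Since $i_1^\star\ge v_\star/R$ and $E\mu^\star=v_\star+ri_1^\star$, the last assertion follows. ∎

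**Remark 2.** An open set of initial states therefore neither converges nor collapses. If $\mu^\star$ is bounded away from one, then for $p$ near one these oscillations keep $0<\mu<1$ and $i_1>0$. They are not caused by duty saturation or discontinuous conduction.

With exact nominal parameters, and with its observer and reference generator started at their steady values, the adaptive controller of [1] coincides with (2). The oscillations are then solutions of the adaptive loop as well.

**Remark 3.** Proposition 5 is asymptotic. It gives no numerical value for $p_0$ or for the gain threshold, and it makes no claim about the prototype of [1], where $p=1/4$. Part (b) does not assert that almost every trajectory near the attracting set is chaotic.

## V. Numerical Values

Table I evaluates the bounds for $R=5\ \Omega$ and $v_\star=20$ V, as in [1]. The first row is the nominal load of that paper. The entries come from closed formulas, and no simulation or experiment is reported. They concern guarantees valid for all circuits and gains, so a particular circuit may tolerate a wider band.

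**Table I. Half-width of the voltage band**

| $P$ | Guarantee of [1] | Proposition 1 (exact for nonlinear lines) | Upper bound for linear lines |
|---|---|---|---|
| 20 W | 15.00 V | 17.32 V | 18.61 V |
| 60 W | 5.00 V | 10.00 V | 11.36 V |
| 76 W | 1.00 V | 4.47 V | 5.15 V |

## VI. Conclusion

For the averaged ESC loop with known parameters and unconstrained duty ratio, convergence is guaranteed throughout the band $|v-v_\star|\le\sqrt{v_\star^2-RP}$. As a parameter-independent guarantee, this is exact for nonlinear lines and within a factor $2/\sqrt3$ of exact for linear lines. For loads near the passivity limit, suitable circuits and large gains, the same loop has hidden stable or chaotic oscillations outside the band.

Three questions remain open.

- Is the upper bound for $A_{\rm lin}$ in (8) its exact value?
- Does the floor $v\ge v_\star-\sqrt{v_\star^2-RP}$ imply convergence without any ceiling on $v$?
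- How small can $p$ be if the loop is to have a hidden attractor?
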